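# Nonparametric Portfolio Selection: A Short Proof of Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Györfi and Schäfer showed that a mixture of partitioning portfolios attains the optimal growth rate in every stationary ergodic market with integrable log-returns. We prove this theorem, for the same strategy and the same markets, from one elementary inequality that holds for every individual sequence of returns. The proof needs no empirical measures, no continuity theorem for log-optimal portfolios and no generalized ergodic theorem.

## 1 Introduction

An investor who does not know the law of a stationary ergodic market can asymptotically achieve the growth rate of one who does. Rules with this property are called **universal portfolio strategies** (Algoet [1]). Györfi and Schäfer [11] built one from simple experts. Each expert finds the past days that were preceded by the same quantized pattern as today, and plays the portfolio that would have been best on those days. The experts are then weighted by their wealth. The universality of this strategy is the main result of [11] (Theorem 2 there).

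The original proof determines the limiting behavior of every expert, in four steps:

1. Empirical conditional distributions are shown to converge weakly.
2. A continuity theorem (Algoet, Cover [2]) transfers this convergence to the returns of their log-optimal portfolios.
3. A generalized ergodic theorem (Breiman [4]) turns that into convergence of time averages.
4. A two-parameter submartingale and a second theorem of [2] identify the supremum of the limits.

Later proofs for related strategies follow the same plan (Györfi, Lugosi, Udina [10], Li, Huang, Hoi [15]). Empirical log-optimal portfolios were studied earlier by Morvai [16]. Lam [14] treats them without integrability assumptions, again with weak continuity among the tools.

A different method is to prove a deterministic regret bound first and bring in probability afterwards. Gaillard and Baudin [8] do this for bounded Lipschitz losses, with an algorithm designed for the purpose. The experts of [11], however, are prescribed: within each pattern they **follow the leader**. The classical regret bounds for this rule and its variants (Gaivoronski, Stella [9], Hazan, Agarwal, Kale [12], Hazan, Kale [13]) assume bounded gradients, and so do not cover the unbounded returns that the theorem allows.

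The purpose of this note is to show that the deterministic method works nevertheless. On any sequence of normalized returns, the leaders before and after day $n$ earn asymptotically the same on day $n$. This follows from two first-order conditions and the Bolzano–Weierstrass theorem, and it makes it unnecessary to know whether the experts converge. To my knowledge, this argument and its use for the theorem are new. The other ingredients are standard and are credited where they occur.

## 2 Prediction for Log Utility: The Partitioning Strategy

A return vector is a point $x=(x^{(1)},\dots,x^{(d)})\in(0,\infty)^d$. A portfolio is a point $b$ of the probability simplex $\Delta\subset\mathbb R^d$, and it multiplies the capital by the inner product $(b,x)$. Put
$$R(x)=\frac{\max_j x^{(j)}}{\min_j x^{(j)}},\qquad L(x)=\sum_{j=1}^d|\log x^{(j)}|.$$
Since $(b,x)$ lies between the smallest and the largest coordinate of $x$,
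$$|\log (b,x)|\le L(x),\qquad 0\le\log R(x)\le L(x). \tag{1}$$

A strategy $B$ chooses on day $n$ a portfolio $b_n$ that is a measurable function of $x_1^{n-1}=(x_1,\dots,x_{n-1})$. With unit initial capital, its wealth and average growth rate are
$$S_n(B)=\prod_{i=1}^n(b_i,x_i),\qquad W_n(B)=\frac1n\log S_n(B).$$

Let $\{X_n\}_{-\infty}^{\infty}$ be a stationary ergodic process of return vectors with $\mathbf E L(X_0)<\infty$. The **optimal growth rate** is
$$W^*=\mathbf E\Big\{\max_{b(\cdot)}\mathbf E\{\log(b(X_{-\infty}^{-1}),X_0)\mid X_{-\infty}^{-1}\}\Big\}.$$
Let $b^*(\cdot)$ be a measurable function attaining the maximum in this definition. (Under a regular conditional distribution, the conditional mean of $\log(b,X_0)$ is measurable in the past and, by (1), a.s. continuous in $b\in\Delta$. Such a function has a measurable maximizer [3, Theorem 18.19].) Write $b_n^*=b^*(X_{-\infty}^{n-1})$, so that
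$$W^*=\mathbf E\log(b_0^*,X_0).$$

**Definition 1** *A strategy $B$ is* **universal** *for a class of processes if $W_n(B)\to W^*$ a.s. for every member of the class.*

We recall the strategy of [11]. Let $\mathcal P_1,\mathcal P_2,\dots$ be finite Borel partitions of $\mathbb R^d$. Let $G_\ell(x)$ be the label of the cell of $\mathcal P_\ell$ containing $x$, and apply $G_\ell$ to strings term by term. For $k,\ell\ge1$, the expert $H^{(k,\ell)}$ plays on day $n>k$ a portfolio
$$h_n^{(k,\ell)}\in\arg\max_{b\in\Delta}\prod_{\{k<i<n:\;G_\ell(x_{i-k}^{i-1})=G_\ell(x_{n-k}^{n-1})\}}(b,x_i). \tag{2}$$
Ties may be broken by any measurable rule. If $n\le k$ or the product is empty, the expert plays the uniform portfolio.

Given weights $q_{k,\ell}>0$ with sum one, the combined strategy $B$ plays
$$b_n=\frac{\sum_{k,\ell}q_{k,\ell}\,S_{n-1}(H^{(k,\ell)})\,h_n^{(k,\ell)}}{\sum_{k,\ell}q_{k,\ell}\,S_{n-1}(H^{(k,\ell)})}.$$
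The product of its daily returns telescopes to
$$S_n(B)=\sum_{k,\ell}q_{k,\ell}\,S_n(H^{(k,\ell)}). \tag{3}$$

**Theorem 1** (Györfi, Schäfer [11]). *Suppose that*

*(a) $\mathcal P_{\ell+1}$ refines $\mathcal P_\ell$ for every $\ell$;*

*(b) for every $x$, the diameter of the cell of $\mathcal P_\ell$ containing $x$ tends to $0$ as $\ell\to\infty$.*

*Then $B$ is universal for the stationary ergodic processes with $\mathbf E|\log X_0^{(j)}|<\infty$, $j=1,\dots,d$.*

In [11] the convergence in (b) is assumed to be uniform on balls, so the statement above contains the original one.

## 3 Prediction for Individual Sequences: Following the Leader

Our tool is the following deterministic lemma. Its proof begins and ends with two familiar devices of online learning: comparing consecutive leaders, and the "be the leader" inequality (Cesa-Bianchi, Lugosi [5, Section 3.2]). Quadratic forms like the one in (4) also occur in [12], where they are handled by a log-determinant potential. Here a convergent subsequence suffices.

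**Lemma 1** *Let $x_1,x_2,\dots$ be a finite or infinite sequence of return vectors. For each $n$, let $a_n$ be any maximizer of $\sum_{i<n}\log(b,x_i)$ over $b\in\Delta$. Then for every $\epsilon>0$ there is a finite $C\ge0$, depending on $\epsilon$ and the two sequences, such that for all $n$ and all $b\in\Delta$,*
$$\sum_{i=1}^n\log(a_i,x_i)\ \ge\ \sum_{i=1}^n\log\frac{(b,x_i)}{1+\epsilon R(x_i)}-C.$$

**Proof.** For a finite sequence, $C=\sum_i\log R(x_i)$ works, so let the sequence be infinite. Multiplying an $x_i$ by a positive number changes neither the hypothesis nor the conclusion. We may therefore assume $\max_jx_i^{(j)}=1$ for all $i$, which gives
$$1/R(x_i)\le(b,x_i)\le1\qquad(b\in\Delta).$$

Put $v_n=a_{n+1}-a_n$. The objective maximized by $a_n$ has nonpositive derivative at $a_n$ in the direction $v_n$. The objective maximized by $a_{n+1}$ has nonpositive derivative at $a_{n+1}$ in the direction $-v_n$. That is,
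$$\sum_{i<n}\frac{(v_n,x_i)}{(a_n,x_i)}\ \le\ 0\ \le\ \sum_{i\le n}\frac{(v_n,x_i)}{(a_{n+1},x_i)}.$$
Moving the terms with $i<n$ to the left gives the middle inequality in
$$\sum_{i<n}(v_n,x_i)^2\ \le\ \sum_{i<n}\frac{(v_n,x_i)^2}{(a_n,x_i)(a_{n+1},x_i)}\ \le\ \frac{(v_n,x_n)}{(a_{n+1},x_n)}\ \le\ 1. \tag{4}$$

We claim that $(v_n,x_n)>\epsilon$ for only finitely many $n$. Otherwise, since the $v_n$ are bounded, they converge to some $v$ along a subsequence of such $n$. Passing to the limit in (4) yields $\sum_{i\le m}(v,x_i)^2\le1$ for every fixed $m$, and hence $(v,x_i)\to0$. Since the $x_n$ are bounded, along the subsequence
$$(v_n,x_n)=(v,x_n)+(v_n-v,x_n)\to0,$$
a contradiction. Thus, for all but finitely many $n$,
$$(a_{n+1},x_n)\le(a_n,x_n)+\epsilon\le(a_n,x_n)\big(1+\epsilon R(x_n)\big). \tag{5}$$

Finally, let $M_n=\max_b\sum_{i\le n}\log(b,x_i)$, with $M_0=0$. This maximum is attained at $a_{n+1}$, so $M_n\le M_{n-1}+\log(a_{n+1},x_n)$. Hence for every $b\in\Delta$,
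$$\sum_{i=1}^n\log(b,x_i)\le M_n\le\sum_{i=1}^n\log(a_{i+1},x_i).$$
Inserting (5) proves the lemma, with $C$ the sum of $\log R(x_i)$ over the finitely many $i$ at which (5) fails. □

## 4 Prediction for Ergodic Processes: Universality

We use two textbook limit theorems (see, e.g., Durrett [7]).

* *Birkhoff's ergodic theorem.* If $f$ is measurable, $Y_i=f(X_{-\infty}^{i})$ and $\mathbf E|Y_0|<\infty$, then $\frac1n\sum_{i=1}^nY_i\to\mathbf EY_0$ a.s.
* *Lévy's upward theorem.* If the $\sigma$-fields $\mathcal G_k$ increase, and $Y$ is bounded and $\sigma(\bigcup_k\mathcal G_k)$-measurable, then $\mathbf E\{Y\mid\mathcal G_k\}\to Y$ a.s.

**Proof of Theorem 1.** *Lower bound.* Fix $k$, and let $Z_i=G_k(X_{i-k}^{i-1})$ be the pattern preceding day $i$. To each of its finitely many values $s$ assign the portfolio
$$\beta_k(s)=\mathbf E\{b_0^*\mid Z_0=s\},$$
or the uniform portfolio if $\mathbf P\{Z_0=s\}=0$. Set
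$$Y_{k,i}=\log\frac{(\beta_k(Z_i),X_i)}{1+R(X_i)/k}.$$
By (1), $|Y_{k,0}|\le 2L(X_0)+\log2$. This bound is integrable and does not depend on $k$.

Fix a realization of the process, and for each $s$ list the days $i>k$ with $Z_i=s$ in increasing order. By (2), the portfolios of $H^{(k,k)}$ along such a list satisfy the hypothesis of Lemma 1. Apply the lemma to each list with $b=\beta_k(s)$ and $\epsilon=1/k$, and add over $s$ (this splitting by states is as in Cover, Ordentlich [6]). We obtain
$$\sum_{i=k+1}^n\log(h_i^{(k,k)},X_i)\ \ge\ \sum_{i=k+1}^nY_{k,i}-C_k,$$
where $C_k$ is finite and depends on the realization but not on $n$. By (3), $S_n(B)\ge q_{k,k}S_n(H^{(k,k)})$. After division by $n$, the contributions of $\log q_{k,k}$, of $C_k$ and of the first $k$ days tend to zero. Birkhoff's theorem therefore gives, almost surely,
$$\liminf_{n\to\infty}W_n(B)\ge\mathbf EY_{k,0}\qquad\text{for all }k. \tag{6}$$

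Now let $k\to\infty$. By (a), the $\sigma$-fields $\mathcal G_k=\sigma(G_k(X_{-k}^{-1}))$ increase, and $\{X_{-i}\in A\}\in\mathcal G_k$ whenever $A\in\mathcal P_\ell$ and $1\le i,\ell\le k$. By (b), every open set is the union of the countably many cells contained in it. Hence the $\mathcal G_k$ generate $\sigma(X_{-\infty}^{-1})$, and Lévy's theorem gives $\mathbf E\{b_0^*\mid\mathcal G_k\}\to b_0^*$ a.s. Consequently
$$Y_{k,0}=\log\frac{(\mathbf E\{b_0^*\mid\mathcal G_k\},X_0)}{1+R(X_0)/k}\to\log(b_0^*,X_0)\quad\text{a.s.}$$
By dominated convergence $\mathbf EY_{k,0}\to W^*$, and (6) yields $\liminf_nW_n(B)\ge W^*$ a.s.

*Upper bound.* This half holds for every strategy and is quoted without proof in [11]. For completeness we give the argument, which is due to Algoet and Cover [2]. Let $Q_n=(b_n,X_n)/(b_n^*,X_n)$. By stationarity, $b_n^*$ maximizes the conditional expected log-return given $X_{-\infty}^{n-1}$. Comparing it with $(1-t)b_n^*+tb_n$ gives
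$$\mathbf E\big\{t^{-1}\log(1-t+tQ_n)\mid X_{-\infty}^{n-1}\big\}\le0\qquad(0<t\le1/2).$$
The integrand is at least $-2$ and tends to $Q_n-1$ as $t\to0$. Fatou's lemma thus shows that $\mathbf E\{Q_n\mid X_{-\infty}^{n-1}\}\le1$, and by induction $\mathbf E\{Q_1\cdots Q_n\}\le1$. The series $\sum_nn^{-2}Q_1\cdots Q_n$ then has finite mean, so almost surely $Q_1\cdots Q_n\le n^2$ for all large $n$. For those $n$,
$$W_n(B)\le\frac1n\sum_{i=1}^n\log(b_i^*,X_i)+\frac{2\log n}{n}.$$
By Birkhoff's theorem the right side tends to $W^*$ a.s. Together with the lower bound, this proves $W_n(B)\to W^*$ a.s. □

## Bibliography

[1] P. Algoet, Universal schemes for prediction, gambling and portfolio selection, *Annals of Probability* **20** (1992) 901–941.

[2] P. Algoet, T.M. Cover, Asymptotic optimality and asymptotic equipartition properties of log-optimum investment, *Annals of Probability* **16** (1988) 876–898.

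[3] C.D. Aliprantis, K.C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer (2006).

[4] L. Breiman, The individual ergodic theorem of information theory, *Annals of Mathematical Statistics* **28** (1957) 809–811. Correction, **31** (1960) 809–810.

[5] N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press (2006).

[6] T.M. Cover, E. Ordentlich, Universal portfolios with side information, *IEEE Transactions on Information Theory* **42** (1996) 348–363.

[7] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press (2019).

[8] P. Gaillard, P. Baudin, A consistent deterministic regression tree for non-parametric prediction of time series, arXiv:1405.1533 (2014).

[9] A.A. Gaivoronski, F. Stella, Stochastic nonstationary optimization for finding universal portfolios, *Annals of Operations Research* **100** (2000) 165–188.

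[10] L. Györfi, G. Lugosi, F. Udina, Nonparametric kernel-based sequential investment strategies, *Mathematical Finance* **16** (2006) 337–357.

[11] L. Györfi, D. Schäfer, Nonparametric prediction, Chapter 16 in *Advances in Learning Theory: Methods, Models and Applications*, J.A.K. Suykens et al. (Eds.), IOS Press (2003).

[12] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, *Machine Learning* **69** (2007) 169–192.

[13] E. Hazan, S. Kale, On stochastic and worst-case models for investing, *Advances in Neural Information Processing Systems* **22** (2009) 709–717.

[14] D.K. Lam, Sequential portfolio selection under latent side information-dependence structure: optimality and universal learning algorithms, arXiv:2501.06701 (2025).

[15] B. Li, D. Huang, S.C.H. Hoi, CORN: Correlation-driven nonparametric learning approach for portfolio selection – an online appendix, arXiv:1306.1378 (2013).

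[16] G. Morvai, Empirical log-optimal portfolio selection, *Problems of Control and Information Theory* **20** (1991) 453–464.
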